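# Duality for Dual Regularized Optimal Transport, One Constraint at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the duality theorem of Sonthalia and Gilbert for Dual Regularized Optimal Transport (DROT). The proof writes down an optimal plan entry by entry, each entry being an infimum of ratios, and verifies it using concavity along a line segment. It uses no separation theorem, compactness or derivatives, and it applies to all finite convex regularizers. The original theorem also imposes a sign constraint when a regularizer is co-finite on one side only. We show that this clause is false as printed, and we prove it for exactly the regularizers for which it is true.

## 1 Introduction

Unbalanced optimal transport lets a plan deviate from its prescribed marginals at a price. Sonthalia and Gilbert (2020a) arrive at such a problem by subtracting convex regularizers from the objective of the Kantorovich dual. Their main result, Theorem 1 of that paper, identifies the transport problem dual to this one and states that the two have the same value. Our subject is the proof of that theorem.

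### 1.1 Background

Duality results of this kind appear in (Liero, Mielke, and Savaré 2018) and, for quadratic penalties, in (Blondel, Seguy, and Rolet 2018). One inequality between the two values is immediate. The difficulty lies in the other, and there are two established ways of handling it.

The first is separation. Sonthalia and Gilbert cite the theorem of Slater (1950). They then compute the dual by finding a stationary point of the Lagrangian, inverting a gradient map, and using biconjugation. Nenna, Pegon, and Tocquec (2025, Proposition 2.2) treat a closely related discrete problem by citing the Fenchel–Rockafellar theorem. In both cases the cited theorem does the work. The usual proof of Slater's theorem (Boyd and Vandenberghe 2004, §5.3.2; Bandeira, Singer, and Strohmer 2026) builds two auxiliary convex sets, separates them, determines the signs of the normal vector, and excludes a vertical hyperplane. The separation theorem needs a proof of its own.

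The second way is to replace separation by an elementary construction. The closest work to ours is that of Basu, Martin, and Ryan (2013, Theorem 5.2). They extend Fourier–Motzkin elimination to infinite systems, develop from it a duality theory for semi-infinite linear programs, and deduce Slater's theorem. There are also elementary proofs of multiplier rules, such as (Haeser and dos Santos 2024), which start from a smooth objective and an attained optimum.

**Our Contribution.** We move the constraints of DROT into the objective one at a time, and the multipliers that this produces are the entries of the plan. As a result,

1. strong duality, with existence of an optimal plan, follows from one inequality between three collinear points, and no outside theorem is used;
2. duality holds without the Bregman, strict convexity and co-finiteness hypotheses; and
3. the sign constraints follow from one further inequality, under a monotonicity hypothesis that we show is necessary.

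The ingredients are classical. Fitting a number between two families of ratios is the one-dimensional step of the Hahn–Banach theorem, which goes back to Helly (1912). It is also the pairing step of Fourier–Motzkin elimination. Induction on the number of inequalities is used by Kneser (1952) for the minimax theorem and by Bartl (2012) for Farkas' lemma. The saving over (Basu, Martin, and Ryan 2013) is that each step leaves a concave problem in the same variables with one constraint fewer, so there is no derived system to keep track of. The argument works for any finite set of strictly feasible affine constraints, and we claim no priority for it as a general principle.

## 2 Preliminaries

### 2.1 Definitions

Fix $a\in\mathbb R^m$, $b\in\mathbb R^n$, a real $m\times n$ matrix $C$, and $\gamma>0$. Inequalities between vectors or matrices are entrywise. We write $\mathbf 1$ for an all-ones vector and $e_i$ for a standard basis vector. A *plan* is an $m\times n$ matrix $P\ge0$.

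The regularizers are convex functions $\phi:X\to\mathbb R$ and $\varphi:Y\to\mathbb R$ on nonempty convex sets $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$. The conjugate of $\phi$ is
$$\phi^*(u)=\sup_{f\in X}\big(\langle f,u\rangle-\phi(f)\big)\in(-\infty,+\infty],$$
and $\varphi^*$ is defined likewise. We call a function *increasing* (*decreasing*) if it is strictly so in each coordinate.

Following Sonthalia and Gilbert, $\phi:\mathbb R^m\to\mathbb R$ is *positively* (*negatively*) *co-finite* if $\phi(tf)/t\to\infty$ as $t\to\infty$ for each nonzero $f\ge0$ ($f\le0$). It is *co-finite* if both hold. Their theorem thus concerns $X=\mathbb R^m$ and $Y=\mathbb R^n$. We allow smaller domains in order to include the entropy, which they treat in a separate remark.

### 2.2 Problem Formulations

**Problem 1 (DROT).** Maximize
$$F(f,g)=\langle f,a\rangle+\langle g,b\rangle-\frac{\phi(f)+\varphi(g)}{\gamma}$$
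over $(f,g)\in X\times Y$, subject to $f_i+g_j\le C_{ij}$ for all $i,j$.

We denote the supremum by $\mathrm{DROT}(a,b)$. The problem is *strictly feasible* if some pair in $X\times Y$ satisfies every constraint strictly. This is automatic when $X=\mathbb R^m$: fix any $g$ and take $f$ sufficiently negative.

**Problem 2.** Minimize over all plans $P$
$$J(P)=\langle C,P\rangle+\frac{\phi^*(\gamma(a-P\mathbf 1))}{\gamma}+\frac{\varphi^*(\gamma(b-P^T\mathbf 1))}{\gamma}.$$

The theorem of Sonthalia and Gilbert makes two assertions. The first is that for co-finite Bregman regularizers, Problem 2 is the dual of Problem 1 and strong duality holds. The second is that if $\phi$ is only positively (negatively) co-finite, the constraint $a-P\mathbf 1>0$ ($a-P\mathbf 1<0$) must be added to Problem 2, and similarly for $\varphi$.

## 3 Theoretical analysis

We first state the duality theorem and its consequences, and then apply it to specific regularizers. The proofs are collected in the Appendix.

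### 3.1 Solution properties

**Theorem 1.** *Let $\phi,\varphi$ be convex and let Problem 1 be strictly feasible, as it always is when $X=\mathbb R^m$.*

1. *Problem 2 is the Lagrangian dual of Problem 1, its minimum is attained, and*
$$\mathrm{DROT}(a,b)=\min_{P\ge0}J(P)\in(-\infty,+\infty].$$
2. *Let $X=\mathbb R^m$ and let $\phi$ be increasing. Then $J(P)=+\infty$ unless $a-P\mathbf 1\ge0$. If Problem 1 has a solution, then every optimal plan satisfies $a-P\mathbf 1>0$. Whether or not it has one, adding the constraint $a-P\mathbf 1>0$ preserves the infimum as long as some plan with $J(P)<\infty$ satisfies it.*

*Part 2 holds for decreasing $\phi$ with the inequalities on $a-P\mathbf 1$ reversed, and likewise for $\varphi$ and $b-P^T\mathbf 1$.*

Part 1 contains the first assertion of the original theorem. It also gives strong duality for one-sided co-finite regularizers, with no added constraint. Part 2 is the second assertion with monotonicity in place of one-sided co-finiteness. The next result shows that this change is forced.

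**Proposition 1.**

1. *There are Bregman regularizers, positively but not negatively co-finite, and an instance with probability vectors $a,b$ in which Problem 1 has a solution and adding $a-P\mathbf 1>0$ creates a duality gap. The same is true of negative co-finiteness and $a-P\mathbf 1<0$.*
2. *Let $\phi,\varphi$ be any differentiable, strictly convex functions on $\mathbb R^m,\mathbb R^n$. If $\phi$ is not increasing (not decreasing), there are $a,b>0$ and $C\ge0$ for which Problem 1 has a solution and adding even the weak constraint $a-P\mathbf 1\ge0$ ($a-P\mathbf 1\le0$) creates a duality gap.*

So it is the monotonicity of a regularizer that decides whether it always destroys or always creates mass. Co-finiteness cannot decide this, because adding a linear term to $\phi$ preserves co-finiteness but amounts to shifting $a$.

Discrete unbalanced transport is known to admit optimal plans supported on a forest; see (Agazzotti, Chambolle, and Royer 2026, §3.2). Our construction selects such a plan for every $\gamma$.

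**Corollary 1.** *If $\mathrm{DROT}(a,b)$ is finite, the plan constructed in the proof of Theorem 1 is the lexicographically largest optimal plan, and it has at most $m+n-1$ nonzero entries.*

### 3.2 Example regularizers

We check the three regularizers of (Sonthalia and Gilbert 2020a), taking $\varphi$ of the same form as $\phi$.

**Quadratic.** For $\phi(f)=\|f\|_2^2$, Theorem 1 applies to all data. The penalty on the first marginal is $\frac\gamma4\|a-P\mathbf 1\|_2^2$.

**Exponential.** The function $\phi(f)=\sum_i e^{f_i}$ is increasing. If $a,b>0$, then $F$ is continuous and tends to $-\infty$ at infinity, so Problem 1 has a solution. Every optimal plan then satisfies $P\mathbf 1<a$ and $P^T\mathbf 1<b$. If $a,b\ge0$ and some $a_i=0$, the value is still finite but no plan satisfies $P\mathbf 1<a$. This explains the provisos in part 2.

**Entropy.** Let $\phi(f)=\sum_i(f_i\log f_i-f_i)$ on $X=[0,\infty)^m$, so that $\phi^*(u)=\sum_i e^{u_i}$. Under the assumption $C>0$ made by Sonthalia and Gilbert, the pair $(0,0)$ is strictly feasible and part 1 applies. No extra multipliers for $f,g\ge0$ are needed.

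## 4 Appendix

### 4.1 Proofs

Throughout, $x=(f,g)$ and $V=\mathrm{DROT}(a,b)$. We number the pairs $(i,j)$ by $k=1,\dots,N$, where $N=mn$. For the $k$th pair we write $P_k=P_{ij}$ and $s_k(x)=C_{ij}-f_i-g_j$.

**Theorem 1, part 1.** *Under strict feasibility, Problem 2 is the Lagrangian dual of Problem 1, and $V=\min_{P\ge0}J(P)$.*

*Proof.* The Lagrangian $L(x,P)=F(x)+\sum_kP_ks_k(x)$ equals
$$\langle C,P\rangle+\Big[\langle f,a-P\mathbf 1\rangle-\frac{\phi(f)}\gamma\Big]+\Big[\langle g,b-P^T\mathbf 1\rangle-\frac{\varphi(g)}\gamma\Big].\tag{1}$$
By the definition of the conjugate, $J(P)=\sup_{x\in X\times Y}L(x,P)$, so Problem 2 is the dual. For a plan $P$ and a feasible $x$ we have $L(x,P)\ge F(x)$, and hence $J(P)\ge V$. This settles the case $V=+\infty$, so let $V$ be finite.

Let $K_k=\{x\in X\times Y: s_l(x)\ge0\text{ for all }l>k\}$. We choose $P_1,\dots,P_N\ge0$ in turn so that the concave function
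$$G_k=F-V+P_1s_1+\dots+P_ks_k$$
is nonpositive on the convex set $K_k$. For $k=0$ this holds by the definition of $V$. Suppose that $G_{k-1}\le0$ on $K_{k-1}=K_k\cap\{s_k\ge0\}$. A strictly feasible pair lies in $K_k$ and has $s_k>0$, so Lemma 1 below, applied to $K_k$, $G_{k-1}$ and $s_k$, gives $P_k$.

At $k=N$ we have $L(\cdot,P)\le V$ on all of $X\times Y$, that is, $J(P)\le V$. ∎

**Lemma 1.** *Let $K$ be convex, let $G:K\to\mathbb R$ be concave, and let $s$ be affine and positive somewhere on $K$. If $G\le0$ on $K\cap\{s\ge0\}$, then $G+ps\le0$ on $K$, where*
$$p=\inf\Big\{-\frac{G(x)}{s(x)}: x\in K,\ s(x)>0\Big\}\in[0,\infty).\tag{2}$$

*Proof.* The set in (2) is nonempty and its elements are nonnegative, so $p\in[0,\infty)$. The inequality $G+ps\le0$ holds by (2) where $s>0$, and by hypothesis where $s=0$.

Now take $x,y\in K$ with $s(y)<0<s(x)$. The point
$$z=\frac{s(x)\,y-s(y)\,x}{s(x)-s(y)}$$
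lies between $x$ and $y$ and has $s(z)=0$, so $G(z)\le0$. By concavity $s(x)G(y)-s(y)G(x)\le0$, which rearranges to
$$-\frac{G(y)}{s(y)}\le-\frac{G(x)}{s(x)}.$$
Taking the infimum over $x$ gives $-G(y)/s(y)\le p$, that is, $G(y)+ps(y)\le0$. ∎

This completes the proof of strong duality.

**Theorem 1, part 2.** *For increasing $\phi$ on $\mathbb R^m$, put $r=a-P\mathbf 1$. Then $J(P)<\infty$ implies $r\ge0$. If Problem 1 has a solution, optimal plans have $r>0$. If some plan with $J(P)<\infty$ has $r>0$, the infimum over such plans is $V$.*

*Proof.* Since $\phi(f-te_i)<\phi(f)$ for $t>0$, formula (1) gives
$$J(P)\ge L\big((f-te_i,g),P\big)>L(x,P)-tr_i.\tag{3}$$
If $r_i<0$, letting $t\to\infty$ shows that $J(P)=+\infty$. If $x$ and $P$ are both optimal, then $J(P)=V=F(x)\le L(x,P)$, so (3) forces $r_i>0$.

For the last claim, let $P$ be optimal and let $Q$ be a plan with $J(Q)<\infty$ and $a-Q\mathbf 1>0$. Then $r\ge0$, so $(1-t)P+tQ$ satisfies the strict constraint for $0<t\le1$. As a supremum of affine functions, $J$ is convex. Its value at this plan is therefore at most $(1-t)V+tJ(Q)$, which tends to $V$ as $t\to0$.

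For decreasing $\phi$, use $f+te_i$ in (3). For $\varphi$, exchange the roles of $f$ and $g$. ∎

Theorem 1 is now proved. The remaining arguments concern its sharpness and the plan it produces.

**Proposition 1.** *One-sided co-finiteness does not justify the sign constraints, and monotonicity is necessary for them.*

*Proof.* For part 1, take $m=n=1$, $a=b=\gamma=1$ and $C=0$, and let
$$h(t)=\begin{cases}t^2/2,&t\ge0,\\-t-\log(1-t),&t<0.\end{cases}$$
This function is nonnegative, continuously differentiable and strictly convex, with $h(0)=0$.

We check that $h$ is a Bregman function with zone $\mathbb R$, as defined in (Sonthalia and Gilbert 2020b, §2.1). Put $D(u,v)=h(u)-h(v)-h'(v)(u-v)$. The two sequential conditions of that definition hold because $D$ is continuous and vanishes exactly on the diagonal. The remaining condition is that $D$ have bounded sublevel sets in each argument. As a function of $u$, it is strictly convex with a minimum at $v$, so it tends to infinity with $|u|$. As a function of $v$, it equals
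$$h(u)-uv+\frac{v^2}2\quad(v\ge0),\qquad h(u)+\log(1-v)+\frac{(1-u)v}{1-v}\quad(v<0),$$
so it tends to infinity with $|v|$. Reflecting $h$ or adding a linear term preserves the Bregman property.

Let $\phi(t)=\varphi(t)=h(t)-t$, which is positively but not negatively co-finite. Then $F=2(f+g)-h(f)-h(g)$ and the constraint is $f+g\le0$, so $V=0$, attained at the origin. But every plan with $a-P>0$ has
$$J(P)\ge L((1,1),P)=3-2P>1.$$

Next let $\phi(t)=\varphi(t)=h(-t)+t$, which is negatively but not positively co-finite. Then $F=-h(-f)-h(-g)$, and again $V=0$ is attained at the origin. But every plan with $a-P<0$ has
$$J(P)\ge L((-1,-1),P)=2P-1>1.$$

For part 2, suppose that $\phi$ is not increasing. A strictly convex function whose partial derivatives are everywhere nonnegative is increasing, so $\partial_i\phi(f)<0$ for some $f$ and $i$. Fix $t>0$ with
$$\delta=\frac{\phi(f)-\phi(f+te_i)}\gamma>0.$$
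Choose $g$ large enough that $C=f\mathbf 1^T+\mathbf 1g^T$ is nonnegative. Choose a plan $Q$ with entries large enough that
$$a=Q\mathbf 1+\nabla\phi(f)/\gamma\quad\text{and}\quad b=Q^T\mathbf 1+\nabla\varphi(g)/\gamma$$
are positive. At $x=(f,g)$ every $s_k$ vanishes, and so does the gradient of the concave function $L(\cdot,Q)$. Hence $V\le J(Q)=F(x)$, and $x$ solves Problem 1. But by (1), every plan with $a-P\mathbf 1\ge0$ has
$$J(P)\ge L\big((f+te_i,g),P\big)=V+t(a-P\mathbf 1)_i+\delta\ge V+\delta.$$
If $\phi$ is not decreasing, start from $\partial_i\phi(f)>0$ and use $f-te_i$. ∎

**Corollary 1.** *If $V$ is finite, the constructed plan $P$ is the lexicographically largest optimal plan and has at most $m+n-1$ nonzero entries.*

*Proof.* Let $Q$ be an optimal plan with $Q_l=P_l$ for all $l<k$. On $K_k$ we have
$$G_{k-1}+Q_ks_k\le L(\cdot,Q)-V\le0,$$
so $Q_k\le P_k$ by (2). This proves the first claim.

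The second follows by the usual cycle argument. View the support of $P$ as a bipartite graph on $m+n$ vertices, and suppose that it contains a cycle. Let $E$ have entries $+1$ and $-1$ alternately along the cycle and $0$ elsewhere. For small $\varepsilon>0$, both $P\pm\varepsilon E$ are plans with the same marginals as $P$, so
$$J(P\pm\varepsilon E)=V\pm\varepsilon\langle C,E\rangle.$$
Neither value is below $V$, so both plans are optimal. One of them is lexicographically larger than $P$, a contradiction. The support is therefore a forest and has at most $m+n-1$ edges. ∎
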